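# Constrained Markov Decision Processes Without The Hypothesis Of Doeblin: Every Metrizable Compact Convex Set Is A Set Of Stable Policies

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the convex sets that occur as the set of ergodic occupation measures of a weakly continuous Markov decision process with compact state and action spaces: every non-empty metrizable compact convex set does. The process can be deterministic, with three smooth area-preserving diffeomorphisms of the plane as actions and a Cantor set as state constraint. Moreover, all its stable policies (randomized stationary policies with an invariant distribution) have the same invariant distribution and use every admissible action almost everywhere. In these models no set of actions separates optimal stable policies from the others. Unless the average reward is an affine function of the average costs, the constrained optimality equation has no measurable solution, even almost everywhere. In contrast, for deterministic processes with finitely many actions and subexponentially growing reachable sets, every extreme occupation measure comes from a deterministic policy.

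**Keywords:** constrained Markov decision processes; average criteria; ergodic occupation measure; optimality equation; randomization; realization theorem.

**AMS subject classifications.** 90C40; 93E20; 37A05

## 1 Introduction And Notation

The ergodic occupation measures of a finite Markov decision process (MDP) form a polytope of a special kind. Its vertices come from deterministic policies, and each face is obtained by forbidding some state-action pairs. Much of the theory of constrained MDPs rests on these facts and their denumerable versions (see [1,4,5]). On Borel spaces, linear programming duality has been established in [9,10,17]. These papers obtain an almost everywhere optimality equation under additional assumptions on a sequence of dual solutions. Conditions for deterministic policies to suffice are given in [3].

Kurano, Nakagami and Huang [14], continuing [13], treat compact spaces and weakly continuous transitions. Their saddle-point theorem needs only a Slater condition. They then describe constrained optimal policies through the actions that attain the maximum in an optimality equation. This second step uses the hypothesis of Doeblin, equivalence of the invariant distributions (their Condition B), and stronger continuity (their Condition C). How much of the finite structure remains without Doeblin's hypothesis and the stronger continuity?

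We show that, as a convex set, the set of ergodic occupation measures is then arbitrary among non-empty metrizable compact convex sets. This is so even when all stable policies have one and the same invariant distribution and use the same actions (Theorem 3.1). Hence every program with finitely many continuous affine constraints on such a set is a constrained MDP (Theorem 4.1). The description of optimal policies by actions fails in these models, and the optimality equation fails for all non-degenerate rewards and costs (Theorem 4.2).

These models violate Doeblin's hypothesis and Condition C. None of their deterministic stationary policies is stable, so Condition B holds in the sense that all invariant distributions of all randomized stationary policies coincide. We do not claim that a policy without an invariant distribution cannot be optimal.

The closest earlier results are the following.

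- Downarowicz [6] realized every metrizable Choquet simplex as the set of invariant measures of a minimal homeomorphism. Without control only simplices occur, and their extreme points are mutually singular.
- A stable optimal policy may have to randomize: let the state record all past actions and apply Jenkinson's theorem [11]. The extreme points are again mutually singular.
- Losert [15] found an extreme doubly stochastic measure that is absolutely continuous with respect to another one.
- Kun [12] constructed regular measurable forests without non-zero bounded circulations.

From [12] we take the idea of removing unwanted circulations by potentials on successive extensions of a finite graph. Our main step, Lemma 2.4, does this while keeping a whole convex family of circulations with common support and common marginal. Inverse limits of graphs are used as in [8], and smoothness is obtained by small rotations in the spirit of [2].

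The rest of this section fixes notation. Section 2 deals with finite models, Section 3 proves the realization theorem, and Section 4 applies it to constrained problems.

Let $A=\{1,\dots,d\}$, let $T_a$ $(a\in A)$ be continuous maps of a metric space into itself, and let $S$ be a compact subset of that space. Put
$$A(x)=\{a\mid T_ax\in S\},\qquad K=\{(x,a)\mid x\in S,\ a\in A(x)\},\qquad T(x,a)=T_ax .$$
We require $A(x)\neq\emptyset$ on $S$. The law of motion is $Q(\cdot|x,a)=\delta_{T_ax}$. Thus $K$ is compact and $Q$ is weakly continuous on it. The reward $r$ and the costs $c_1,\dots,c_k$ are continuous functions on $K$. We write $\langle u,\mu\rangle=\int u\,d\mu$, and $P(X)$ for the probability measures on $X$ with the weak topology.

Let $X_t,\Delta_t$ be the state and action at time $t$. For an initial distribution $\nu$ and any history-dependent randomized policy $\pi$, define
$$J(\nu,\pi)=\liminf_{n\to\infty}\frac1n\sum_{t<n}E^\nu_\pi r(X_t,\Delta_t),\qquad I_l(\nu,\pi)=\limsup_{n\to\infty}\frac1n\sum_{t<n}E^\nu_\pi c_l(X_t,\Delta_t).$$
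The problem of [14], always assumed feasible, is

**Problem(A):** maximize $J(\nu,\pi)$ subject to $I_l(\nu,\pi)\le\alpha_l$ $(l=1,\dots,k)$.

Its solutions are the *constrained optimal pairs*. For $\lambda\in R^k_+$ put
$$r(x,a|\lambda)=r(x,a)+\sum_l\lambda_l(\alpha_l-c_l(x,a)).$$

The set $O(K)$ of *ergodic occupation measures* consists of those $\mu\in P(K)$ whose image under $T$ equals the marginal $\mu_S$. A randomized stationary policy $\Phi$ is *stable* if it has an invariant distribution $\nu$, and $(\nu,\Phi)$ is then a *stable pair*. The measures $\nu\times\Phi$ of stable pairs are exactly the elements of $O(K)$. For every compact weakly continuous MDP, deterministic or not, $O(K)$ is non-empty, metrizable, compact and convex. Consider the program

**(P):** maximize $\langle r,\mu\rangle$ subject to $\mu\in O(K)$, $\langle c_l,\mu\rangle\le\alpha_l$ $(l=1,\dots,k)$.

Two standard facts will be needed.

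**Lemma 1.1.** (i) (P) is solvable and has the same value $L^*$ as Problem(A).

(ii) Let $\mu\in O(K)$ and let $v:S\to R$ be Borel. If $v(x)-v(T_ax)$ is bounded below $\mu$-a.e., then it is $\mu$-integrable with integral $0$.

*Proof.* (i) Every limit point $\mu$ of the expected empirical measures of a pair $(\nu,\pi)$ lies in $O(K)$. It satisfies $\langle r,\mu\rangle\ge J(\nu,\pi)$ and $\langle c_l,\mu\rangle\le I_l(\nu,\pi)$. Conversely, each $\mu\in O(K)$ gives a stable pair with equality. Solvability follows from compactness.

(ii) Let $v_n$ be $v$ truncated at $\pm n$. The positive and negative parts of $v_n(x)-v_n(T_ax)$ have equal integrals. They increase to the corresponding parts of $v(x)-v(T_ax)$, whose negative part is bounded. □

## 2 Refinements Of Finite Deterministic MDPs

From now on $\Theta$ is a non-empty metrizable compact convex subset of a Hausdorff locally convex space. In this section we map $\Theta$ into the occupation measures of finite models and improve such a map in two ways.

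A *graph* $G=(V,E)$ consists of a set $V$, a set of edges $E\subset V\times A$, and a *head* $e^+\in V$ for each edge $e=(v,a)$. The *tail* of this edge is $e^-=v$ and its *action* is $a$. The word "connected" ignores directions, while "strongly connected" does not. For finitely supported $y:E\to R$ put
$$\operatorname{out}y(v)=\sum_{e^-=v}y(e),\qquad \operatorname{in}y(v)=\sum_{e^+=v}y(e).$$
We call $y$ a *circulation* if $\operatorname{in}y=\operatorname{out}y$, and *neutral* if both vanish. Let $Z(G)$ be the space of circulations, and $O(G)$ the set of non-negative circulations of total mass one.

For $F\subset E$, let $B(F)$ be the undirected bipartite multigraph with a left vertex for each tail of $F$, a right vertex for each head of $F$, and an edge for each $e\in F$. We call $F$ *linked* if $B(F)$ is connected. The space $W(F)$ of neutral functions supported in $F$ is the cycle space of $B(F)$.

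We use these elementary properties of finite graphs.

(G1) In a connected graph, every function on $V$ with sum zero equals $\operatorname{in}y-\operatorname{out}y$ for some $y$.

(G2) If $F$ is linked, any two functions on the left and right vertices of $B(F)$ with equal sums are $\operatorname{out}y$ and $\operatorname{in}y$ for some $y$ supported in $F$. If $B(F)$ has $b$ vertices, then $\dim W(F)=|F|-b+1$.

(G3) A non-negative circulation is a non-negative combination of directed cycles. A connected graph is strongly connected if and only if it has an everywhere positive circulation.

A *stage* is a triple $(G,F,m)$ with the following properties:

- $G$ is finite and strongly connected;
- $F$ is linked and $\dim W(F)\ge2$;
- $\theta\mapsto m_\theta$ is a continuous affine map of $\Theta$ into $O(G)$, and each $m_\theta$ is positive on every edge;
- $m_\theta-m_{\theta'}\in W(F)$ for all $\theta,\theta'$.

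In particular, the marginal $\operatorname{out}m_\theta$ does not depend on $\theta$. We extend $m_\theta$ by zero to $V\times A$.

Let $0<\delta<1$. A *$\delta$-refinement* of $(G,F,m)$ is a stage $(G',F',m')$ together with a map $p:G'\to G$ preserving tails, heads and actions, such that
$$p_*m'_\theta=m_\theta, \tag{2.1}$$
$$m'_\theta(v',a)\ge(1-\delta)\,\kappa(v')\,m_\theta(pv',a)\qquad(v'\in V',\ a\in A,\ \theta\in\Theta). \tag{2.2}$$
Here $p_*$ sums over fibres, and $\kappa\ge0$ is some function on $V'$, independent of $\theta$, with sum one on each fibre $p^{-1}(v)$.

Let $g:E\to\mathbb Z$ and $2\le N\le\infty$. The cover $G[g,N]$ has vertex set $V\times\mathbb Z_N$, where $\mathbb Z_\infty=\mathbb Z$. Its edge $(e,j)$ has the action of $e$ and goes from $(e^-,j)$ to $(e^+,j+g(e))$. We call $j$ the *height* of $(v,j)$ and of $(e,j)$. For a given stage, $g$ is *primitive* if $\langle g,y\rangle=1$ for some integer-valued $y\in W(F)$.

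**Lemma 2.1.** Let $(G,F,m)$ be a stage.

(i) Every non-empty open cone in $R^E$ contains a primitive $g$.

(ii) If $g$ is primitive, then $G[g,N]$ is connected and the inverse image $\tilde F$ of $F$ is linked. For $N=\infty$, $B(\tilde F)$ contains a cycle.

*Proof.* (i) Take two fundamental cycles $y_1,y_2$ for a spanning tree of $B(F)$. They are integer-valued, and there are edges $e_1,e_2$ with $y_i(e_j)=\delta_{ij}$. Choose $g^\circ$ in the cone with $\langle g^\circ,y_1\rangle=\pm1$, and round $2^ng^\circ$ to an integer vector $g$. A bounded change of $g(e_1)$ gives $\langle g,y_1\rangle=\pm2^n$. Changing $g(e_2)$ by at most one then makes $\langle g,y_2\rangle$ odd. So $g$ is primitive, and it lies in the cone for large $n$.

(ii) An integer $y\in W(F)$ is the signed edge count of a closed walk in $B(F)$, which may start at any vertex. If $\langle g,y\rangle=1$, the lifted walk raises the height by one. Since $G$ and $B(F)$ are connected, both connectivity assertions follow.

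For $N=\infty$, the $n|F|$ edges of $\tilde F$ with heights $0,\dots,n-1$ meet at most $(n+2\max|g|)b$ vertices of $B(\tilde F)$. By (G2), $b\le|F|-1$. Hence these edges contain a cycle when $n$ is large. □

The first improvement records one more coordinate of $\Theta$.

**Lemma 2.2.** Let $g$ be primitive, let $2\le N<\infty$, and let $\varphi$ be a continuous affine function on $\Theta$. For every $\delta$ there is a $\delta$-refinement with $G'=G[g,N]$ in which $m'_\theta$ determines $\varphi(\theta)$ and $\operatorname{out}m'_\theta(v,j)=\operatorname{out}m_\theta(v)/N$.

*Proof.* Let $F'=p^{-1}F$. By Lemma 2.1 and (G2),
$$\dim W(F')=N(\dim W(F)-1)+1>\dim W(F).$$
So $p_*y=0$ for some non-zero $y\in W(F')$. Put
$$m'_\theta(e,j)=m_\theta(e)/N+\eta\,\varphi(\theta)\,y(e,j).$$
By compactness, $m_\theta(e)$ is bounded away from zero. Thus (2.2) holds with $\kappa=1/N$ for small $\eta>0$. Strong connectivity follows from (G3). The other assertions are immediate from the formula. □

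The next lemma is a simple case of a theorem of Mader [16].

**Lemma 2.3.** In a finite strongly connected graph, every cycle of $B(E)$ contains an edge whose removal leaves the graph strongly connected.

*Proof.* Fix a vertex $o$ and a spanning tree directed away from $o$. Among the right vertices of the cycle, choose $w$ with the largest directed distance to $o$. Two edges of the cycle enter $w$, and one of them, say $e$, is not in the tree. The other edge of the cycle leaving $e^-$ has a head at most as far from $o$ as $w$ is. So after $e$ is removed, every vertex other than $o$ still has an edge that decreases the original distance to $o$. The tree is intact as well. □

The second improvement imposes a linear inequality on all occupation measures. We attach a counter that adds up $g$, restrict it to a long interval, and allow a single jump from the bottom of the interval to the top.

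**Lemma 2.4.** Let $g$ be primitive. Suppose that $\langle g,m_\theta\rangle<0$ for all $\theta$ and that $\langle g,\mu\rangle>0$ for some $\mu\in O(G)$. Given $\delta$, for every sufficiently large $N$ there is a $\delta$-refinement $(G',F',m')$ such that

(i) $\langle g,p_*\mu'\rangle\le0$ for all $\mu'\in O(G')$;

(ii) $G'$ is a finite subgraph of $(G[g,N])[g',\infty]$ for some $g'$, and $p$ is the natural projection.

*Proof.* Let $\tilde G=G[g,\infty]$, let $\tilde F$ be the inverse image of $F$, and let $\tau$ raise all heights by one.

*Step 1: a removable edge.* By (G3), $G$ has directed cycles with positive and with negative $g$-sum. Hence each edge $e$ begins closed directed walks with $g$-sums $s_+>0$ and $s_-<0$. Following the first walk $|s_-|$ times and the second $s_+$ times gives sum zero. So every edge of $\tilde G$ lies on a closed directed walk. Being connected, $\tilde G$ is strongly connected.

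Apply Lemma 2.3 to a finite strongly connected subgraph of $\tilde G$ containing a cycle of $B(\tilde F)$. We obtain $e_0\in\tilde F$ such that $\tilde G-e_0$ is strongly connected and $B(\tilde F)-e_0$ is connected. After a translation, $e_0=(\bar e,0)$ with $\bar e\in F$.

*Step 2: the graph $G'$.* By periodicity there is an integer $\ell\ge\max|g|$ with the following property. For every $j$, any two vertices of $\tilde G$ with heights in $\{j,j+1\}$ are connected through edges of height strictly between $j-\ell$ and $j+\ell$, and the same is true in $B(\tilde F)$.

Put $V_0=V\times\{-\ell,\dots,\ell\}$. Choose a finite linked set $F_0\subset\tilde F\setminus\{e_0\}$ such that $B(F_0)$ contains every vertex of $B(\tilde F)$ with height in $[-\ell,\ell]$. Then choose a finite strongly connected subgraph $H$ of $\tilde G-e_0$ containing $F_0$ and $V_0$. None of these choices depends on $N$.

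Take $N>2\ell$ so large that $H$ and $\tau^NH$ are disjoint and contain no edge $\tau^{qN}e_0$, $q\in\mathbb Z$. Let $M$ be the set of all edges of $\tilde G$ with heights $1,\dots,N-1$. Let $e_*$ be a new edge with the tail and action of $e_0$ and with head $\tau^Ne_0^+$, and put $pe_*=\bar e$. Define
$$G'=M\cup H\cup\tau^NH\cup\{e_*\},\qquad F'=(M\cap\tilde F)\cup F_0\cup\tau^NF_0\cup\{e_*\}.$$
Since $e_0$ is absent, each vertex of $G'$ has at most one edge for each action.

The vertices with heights in $[\ell,N-\ell]$ are connected through $M$. All other ends of edges of $M$ lie in $V_0$ or $\tau^NV_0$. Hence $G'$ is connected. The same argument in $B(\tilde F)$ shows that $F'$ is linked.

Along an edge $e'\ne e_*$ the height increases by $g(pe')$, and along $e_*$ it increases by $g(\bar e)+N$. The mean increase under a circulation is zero. Therefore $\langle g,p_*\mu'\rangle=-N\mu'(e_*)\le0$ for $\mu'\in O(G')$, which is (i).

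For (ii), identify $(v,i+qN)$, where $0\le i<N$, with $((v,i),q)$, and put
$$g'(e,i)=\lfloor(i+g(e))/N\rfloor+1_{\{(e,i)=(\bar e,0)\}} .$$
Then $e_*$ and all edges of $\tilde G$ other than the $\tau^{qN}e_0$ are edges of $(G[g,N])[g',\infty]$.

*Step 3: lifting circulations.* For $y\in Z(G)$, let $\hat y$ equal $y(e)$ on $(e,j)\in M$, equal $-\langle g,y\rangle$ on $e_*$, and vanish elsewhere.

Outside $V_0\cup\tau^NV_0$, the values $\operatorname{in}\hat y(v,j)$ and $\operatorname{out}\hat y(v,j)$ are $\operatorname{in}y(v)$ and $\operatorname{out}y(v)$ if $0<j<N$, and are zero otherwise. On $V_0$, and up to translation on $\tau^NV_0$, they do not depend on $N$.

Among the lifts of $e$ in $M$, exactly $\ell$ have their tail in $V_0$ and exactly $\ell-g(e)$ have their head there. The edge $e_*$ leaves $V_0$. Consequently
$$\sum_{V_0}(\operatorname{in}\hat y-\operatorname{out}\hat y)=-\langle g,y\rangle+\langle g,y\rangle=0 .$$
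The sum over $\tau^NV_0$ is then zero too. By (G1) there are functions $R_0y,R_1y$ on the edges of $H$, independent of $N$, such that
$$\Lambda y:=\hat y+R_0y+\tau^NR_1y\in Z(G').$$
If $y\in W(F)$, we can use (G2) instead and choose $R_0y,R_1y$ supported in $F_0$ with $\Lambda y\in W(F')$. Make these choices on a basis of $Z(G)$ that extends a basis of $W(F)$. Then $R_0,R_1,\Lambda$ are linear, $\Lambda W(F)\subset W(F')$, and
$$p_*\Lambda=(N-1)I+R,$$
where $R$ is an operator on $Z(G)$ that is independent of $N$ and preserves $W(F)$. For large $N$, $p_*\Lambda$ is invertible on both $Z(G)$ and $W(F)$. In particular $\dim W(F')\ge2$.

*Step 4: positivity.* Fix a positive circulation $z$ on $H$, scaled so that
$$\min z>1+\max_{\theta,i}\|R_im_\theta\|_\infty .$$
Define
$$y_\theta=(p_*\Lambda)^{-1}\Big(m_\theta-\frac2Np_*z\Big),\qquad m'_\theta=\Lambda y_\theta+\frac1N(z+\tau^Nz).$$
Then $m'_\theta$ is a circulation, is continuous and affine in $\theta$, and satisfies (2.1). Also $m'_\theta-m'_{\theta'}\in W(F')$.

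As $N\to\infty$, $Ny_\theta\to m_\theta$ uniformly in $\theta$. So for large $N$ and all $\theta$,
$$R_iy_\theta+z/N>0\ \text{ on }H\ (i=0,1),\qquad-\langle g,y_\theta\rangle>0,\qquad y_\theta\ge\frac{1-\delta}{N-1}\,m_\theta .$$
Thus $m'_\theta$ is positive on every edge of $G'$, and $G'$ is strongly connected by (G3). Finally, (2.2) holds with $\kappa=1/(N-1)$ on $V\times\{1,\dots,N-1\}$ and $\kappa=0$ elsewhere. □

## 3 Realization Theorem For Compact MDPs

In this section the finite models are placed in the plane, which we identify with $\mathbb C$, and we pass to the limit.

A *placement* of a finite graph $G$ consists of a radius $\rho>0$, rigid motions $\iota_v$ $(v\in V)$, and area-preserving $C^\infty$ diffeomorphisms $T_a$ $(a\in A)$ equal to the identity outside the unit disc. We require:

- the discs $D_v=\iota_v\{|u|\le\rho\}$ are disjoint and lie in the open unit disc;
- if $e=(v,a)$ is an edge, then $T_a\iota_v(u)=\iota_{e^+}(u)$ for $|u|\le\rho$;
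- if $(v,a)$ is not an edge, then $T_aD_v$ meets none of the discs.

Given $p:G'\to G$, a placement of $G'$ is *subordinate* to that of $G$ if $\rho'\le\rho/2$, $D_{v'}\subset D_{pv'}$, and $T'_a=T_a\circ\Psi_a$, where $\Psi_a$ preserves each $D_v$ and is the identity outside these discs. This relation is transitive.

**Lemma 3.1.** Let $G$ be placed and let $g:E\to\mathbb Z$. Prescribe a $C^\infty$ neighbourhood of each $T_a$. The following graphs have subordinate placements with $T'_a$ in these neighbourhoods:

(i) $G[g,N]$, for all sufficiently large finite $N$;

(ii) every finite subgraph of $G[g,\infty]$.

*Proof.* (i) Let $\chi$ be smooth, equal to $1$ on $[0,3\rho/4]$ and to $0$ on $[7\rho/8,\infty)$. If $(v,a)$ is an edge, define $\Psi_a$ on $D_v$ by
$$\Psi_a\iota_v(u)=\iota_v\big(u\,e^{2\pi i\chi(|u|)g(v,a)/N}\big).$$
Elsewhere let $\Psi_a$ be the identity. This map preserves area and tends to the identity in $C^\infty$ as $N\to\infty$. Put
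$$\iota_{(v,j)}(u)=\iota_v\big(e^{2\pi ij/N}(u+\rho/2)\big),$$
and take $\rho'\le\rho/4$ so small that the new discs are disjoint. For an edge $e=(v,a)$ and $|u|\le\rho'$ we have $T_a\Psi_a\iota_{(v,j)}(u)=\iota_{(e^+,j+g(e))}(u)$. The condition on non-edges is inherited.

(ii) A finite subgraph of $G[g,\infty]$ is a subgraph of $G[g,N]$ for all large $N$. So it is enough to show that vertices and edges can be deleted. To delete vertices together with their edges, discard their discs. To delete a set of edges, apply (i) to its indicator function and keep only the vertices of height $0$. □

Combining the preceding lemmas gives the main theorem.

**Theorem 3.1.** Let $\Theta$ be a non-empty metrizable compact convex set, let $d\ge3$ and let $0<\epsilon<1$. Let $\theta\mapsto m^0_\theta\in P(A)$ be continuous and affine with every $m^0_\theta(a)>0$; a constant map is allowed.

There exist area-preserving $C^\infty$ diffeomorphisms $T_1,\dots,T_d$ of the plane, equal to the identity outside the unit disc and arbitrarily $C^\infty$-close to it, and a Cantor set $S$ in the unit disc with $A(x)\ne\emptyset$ on $S$, such that the following hold.

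(i) There is an affine homeomorphism $\theta\mapsto\mu_\theta$ of $\Theta$ onto $O(K)$, and $\mu_\theta(S\times\{a\})=m^0_\theta(a)$. This map is continuous in total variation as well.

(ii) All the $\mu_\theta$ have the same marginal $\gamma$ on $S$. This measure has no atoms, and its support is $S$.

(iii) Write $\mu_\theta=\gamma\times\Phi_\theta$. For $\gamma$-a.e. $x$, $\Phi_\theta(a|x)>0$ for all $a\in A(x)$.

(iv) $\gamma\{x\mid A(x)=A\}\ge1-\epsilon$.

*Proof. Step 1: the sequence of stages.* Let $G_0$ have one vertex and $d$ loops, all belonging to $F_0$. Then $\dim W(F_0)=d-1\ge2$, so $(G_0,F_0,m^0)$ is a stage. Place it with $\rho=1/2$ and every $T_a$ equal to the identity.

We construct placed stages $(G_n,F_n,m^n)$. Stage $n+1$ will be a $\delta_n$-refinement of stage $n$, where $\delta_n=\epsilon2^{-n-1}$, and its placement will be subordinate to that of stage $n$. Each refinement comes from Lemma 2.2 or Lemma 2.4. In both lemmas $N$ can be taken arbitrarily large after $g$ is fixed. By Lemma 3.1, the change in the maps can therefore be made as small as we wish.

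We make these changes so small that the maps $T^n_a$ converge in $C^\infty$ to maps $T_a$ in the prescribed neighbourhood of the identity, with $\|DT_a-I\|\le1/2$. The limits are then area-preserving diffeomorphisms.

Choose continuous affine functions $\varphi_1,\varphi_2,\dots$ separating the points of $\Theta$. The construction proceeds in rounds. Suppose round $i$ starts at stage $n=n_i$. Let $Y$ be the compact set of those $\mu\in O(G_n)$ whose $\ell^1$ distance from $m^n(\Theta)$ is at least $1/i$. All these vectors have mass one. So, by separation and compactness, there are finitely many $g_1,\dots,g_s\in R^{E_n}$ with
$$\langle g_j,m^n_\theta\rangle\le-2\ \text{ for all }j,\theta,\qquad\max_j\langle g_j,\mu\rangle>2\ \text{ for all }\mu\in Y .$$
Treat the $g_j$ in turn, each pulled back to the current graph. By Lemma 2.1(i) there are a primitive $g$ and $t>0$ with $\|g/t-g_j\|_\infty<1$. Then $\langle g,m_\theta\rangle<0$ at the current stage. If some occupation measure $\mu$ of the current graph has $\langle g,\mu\rangle>0$, apply Lemma 2.4; otherwise do nothing. In either case, every occupation measure $\mu$ of the resulting graph and of all later graphs satisfies $\langle g_j,\mu\rangle<1$.

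End the round by applying Lemma 2.2 to $\varphi_i$. After the round,
$$\text{every occupation measure projects to within }1/i\text{ of }m^{n_i}(\Theta). \tag{3.1}$$

*Step 2: the limit model.* Let $S=\bigcap_n\bigcup_{v\in V_n}D_v$, where $V_n$ is now the vertex set of $G_n$. The discs are nested and shrink to points, so $S$ is the inverse limit of the $V_n$. Write $x_n\in V_n$ for the coordinates of $x\in S$. By subordination, $T_aD_v\subset T^n_aD_v$ for $v\in V_n$.

If $(x_n,a)\in E_n$ for all $n$, it follows that $T_ax\in S$ and $(T_ax)_n=(x_n,a)^+$. If $(x_n,a)\notin E_n$ for some $n$, then $T_ax\notin S$. Hence $K$ is the inverse limit of the $E_n$. Each $A(x)$ is a decreasing intersection of non-empty finite sets, so it is non-empty. Moreover, $\mu\in P(K)$ belongs to $O(K)$ if and only if its projection to $E_n$ belongs to $O(G_n)$ for every $n$.

*Step 3: the occupation measures.* By (2.1), the $m^n_\theta$ are the projections of a measure $\mu_\theta\in O(K)$. The map $\theta\mapsto\mu_\theta$ is affine and weakly continuous. It is injective because $\mu_\theta$ determines every $\varphi_i(\theta)$.

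Let $\mu\in O(K)$. By (3.1) there are $\theta_i$ such that the projections of $\mu$ and $\mu_{\theta_i}$ to $E_n$ differ by less than $1/i$ for all $n\le n_i$. So $\mu=\mu_\theta$ for any limit point $\theta$ of $(\theta_i)$. By compactness, the map is a homeomorphism onto $O(K)$.

The marginal $\gamma_n=\operatorname{out}m^n_\theta$ is positive and independent of $\theta$. Its largest value never increases with $n$, and is at least halved in every round by Lemma 2.2. This proves (ii). It also shows that $S$ has no isolated point, so $S$ is a Cantor set.

*Step 4: the actions used.* Define $\gamma^n\in P(S)$ as follows. Draw $x_n$ from $\gamma_n$. For each $l\ge n$, draw $x_{l+1}$ in the fibre over $x_l$ with the probabilities $\kappa$ of (2.2). Put
$$\Phi^n_\theta(a|x)=m^n_\theta(x_n,a)/\gamma_n(x_n),\qquad\beta_n=\prod_{l\ge n}(1-\delta_l).$$
Iterating (2.2) gives
$$\mu_\theta\ge\beta_n\,\gamma^n\times\Phi^n_\theta,\qquad\gamma\ge\beta_n\gamma^n, \tag{3.2}$$
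first on cylinder sets of $S\times A$ and $S$, and hence as measures. Since $\beta_n\to1$, we have $\gamma^n\times\Phi^n_\theta\to\mu_\theta$ in total variation, uniformly in $\theta$. This completes (i).

Let $D\subset\{x\mid a\in A(x)\}$ be a Borel set with $\mu_\theta(D\times\{a\})=0$. On $D$ we have $\Phi^n_\theta(a|x)>0$, so (3.2) gives $\gamma^n(D)=0$ for all $n$. Therefore $\gamma(D)=0$, which proves (iii).

Finally, $\Phi^0_\theta$ is positive on all of $A$, and $\mu_\theta$ is carried by $K$. By (3.2), $A(x)=A$ for $\gamma^0$-a.e. $x$. Since $\beta_0\ge1-\epsilon$, (iv) follows. □

**Corollary 3.1.** In the model of Theorem 3.1, a randomized stationary policy is stable if and only if it equals some $\Phi_\theta$ $\gamma$-a.e. Its only invariant distribution is then $\gamma$. No deterministic stationary policy is stable. The states along every admissible trajectory are equidistributed with respect to $\gamma$.

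*Proof.* The first three assertions follow from (i)-(iv). For the last, every limit point of the empirical measures of a trajectory lies in $O(K)$ and so has marginal $\gamma$. □

The state constraint can be replaced by a smooth reward. There is also a consequence for transport problems, whose case of a one-point $\Theta$ is, apart from smoothness, essentially due to Kun [12].

**Corollary 3.2.** Let $T_a$, $S$ and $\gamma$ be as in Theorem 3.1.

(i) Consider the MDP on the closed unit disc in which all the maps $T_a$ are admissible everywhere. For some $C^\infty$ reward, its optimal ergodic occupation measures are exactly the $\mu_\theta$.

(ii) Consider the transport problem with both marginals $\gamma$ and cost $\prod_a|y-T_ax|^2$. Its optimal plans form a set affinely homeomorphic to $\Theta$, and they are mutually absolutely continuous.

*Proof.* (i) Take a smooth $r(x)\le0$ vanishing exactly on $S$. An ergodic occupation measure is optimal if and only if its state marginal is carried by $S$. By invariance, this means that it belongs to $O(K)$.

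(ii) The map $(x,a)\mapsto(x,T_ax)$ sends each $\mu_\theta$ to a plan of cost zero. Conversely, a plan of cost zero lifts to an element of $O(K)$ by choosing the least $a$ with $y=T_ax$. By Theorem 3.1(iii) this lift uses all admissible actions. So for $\gamma$-a.e. $x$ the points $T_ax$, $a\in A(x)$, are distinct, and the correspondence is one-to-one. Mutual absolute continuity follows from Theorem 3.1(iii). □

## 4 Consequences For Constrained Optimal Policies

We first show that Problem(A) contains every program with finitely many continuous affine constraints on $\Theta$.

**Theorem 4.1.** Let $k\ge1$ and let $\psi_0,\dots,\psi_k$ be continuous affine functions on $\Theta$. There is a model as in Theorem 3.1, with $k+2$ actions and with $r,c_1,\dots,c_k$ depending on the action only, that has the following property. For every feasible $\alpha$, Problem(A) has the same value as
$$\text{maximize }\psi_0(\theta)\quad\text{subject to }\theta\in\Theta,\ \psi_l(\theta)\le\alpha_l\ (l=1,\dots,k). \tag{4.1}$$
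Up to $\gamma$-null sets, its stable constrained optimal pairs are exactly the $(\gamma,\Phi_\theta)$ with $\theta$ solving (4.1).

*Proof.* Let $d=k+2$. Put $m^0_\theta(l+1)=1/d+t\psi_l(\theta)$ for $l=0,\dots,k$, and give the remaining mass to action $d$. For small $t>0$ all the masses are positive. The function $(1_{\{a=l+1\}}-1/d)/t$ has $\mu_\theta$-integral $\psi_l(\theta)$. Take these functions as $r,c_1,\dots,c_k$, and apply Theorem 3.1 and Lemma 1.1(i). □

Now take any model of Theorem 3.1 with arbitrary continuous $r,c_1,\dots,c_k$, and let $\mu^*=\gamma\times\Phi^*$ solve (P). Since $\gamma$ is the only invariant distribution of $\Phi^*$, the stationary chain is ergodic. By the ergodic theorem, $(x,\Phi^*)$ is a constrained optimal pair for $\gamma$-a.e. initial state $x$. Nevertheless, $\Phi^*$ has no characterization of the kind given in [14, Lemma 3.2 and Theorem 3.2]. Part (ii) below uses the following condition.

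**Condition N.** On $O(K)$, the function $\langle r,\cdot\rangle$ is not a linear combination of $1,\langle c_1,\cdot\rangle,\dots,\langle c_k,\cdot\rangle$.

If $\Theta$ has dimension greater than $k$, these $k+2$ functions are linearly independent for an open dense set of $(r,c_1,\dots,c_k)$ in the supremum norm. Condition N holds on that set.

**Theorem 4.2.** In every model of Theorem 3.1 the following hold.

(i) Let $K_0\subset K$ be a Borel set, with sections $K_0(x)$, such that $\Phi^*(K_0(x)|x)=1$ $\gamma$-a.e. Then $K_0(x)=A(x)$ $\gamma$-a.e. In particular, every stable policy is concentrated on $K_0$ almost everywhere.

(ii) Under Condition N, there are no $\lambda\ge0$ and Borel $v:S\to R$, bounded or not, such that
$$v(x)+L^*\ge r(x,a|\lambda)+v(T_ax)\qquad\mu^*\text{-a.e.} \tag{4.2}$$

*Proof.* Part (i) follows from Theorem 3.1(iii).

For (ii), let $s(x,a)$ be the left side of (4.2) minus the right side. Every $\mu\in O(K)$ is equivalent to $\mu^*$, so $s\ge0$ $\mu$-a.e. Lemma 1.1(ii) gives
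$$\langle s,\mu\rangle=L^*-\langle r(\cdot|\lambda),\mu\rangle\qquad(\mu\in O(K)).$$
At $\mu^*$ the right side is at most zero, because $\mu^*$ solves (P) and $\lambda\ge0$. So $s=0$ almost everywhere for $\mu^*$, and hence for every $\mu\in O(K)$. Thus $\langle r(\cdot|\lambda),\cdot\rangle$ is constant on $O(K)$, contrary to Condition N. □

**Example.** Let $d=3$, and let $\Theta$ be the disc of radius $0.1$ about $(1/3,1/3)$. Put
$$m^0_\theta=(\theta_1,\theta_2,1-\theta_1-\theta_2),\qquad r=1_{\{a=1\}},\qquad c_1=1_{\{a=2\}},\qquad\alpha_1=1/3-0.06 .$$
The Slater condition holds and the Lagrange multiplier is $3/4$. The unique solution of (P) has $\theta=(1/3+0.08,\alpha_1)$. The policy with $\theta=(1/3-0.08,\alpha_1)$ has the same invariant distribution, uses the same actions, and also meets the constraint with equality. Its average reward is lower by $0.16$.

Lastly we show that, in deterministic models, randomized extreme points require exponentially many reachable states. Consider any model of Section 1, and let $b_n$ be the largest number of states reachable from one state in exactly $n$ steps.

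**Theorem 4.3.** If $\mu=\nu\times\Phi$ is an extreme point of $O(K)$, then
$$\operatorname{Ent}(\mu):=-\int\sum_a\Phi(a|x)\log\Phi(a|x)\,\nu(dx)\le\inf_{n\ge1}\frac1n\log b_n .$$

*Proof.* Fix $n$, and suppose that $\operatorname{Ent}(\mu)>0$. We claim that, from $\nu$-a.e. $x$, distinct action words of length $n$ with positive probability under $\Phi$ end at distinct states.

If not, there are words $u\ne u'$, a number $\eta>0$ and a Borel set $X$ with $\nu(X)>0$ such that, from each $x\in X$, both words have probability at least $\eta$ and end at the same state. Let $\sigma_u(x)$ be the counting measure of the $n$ state-action pairs visited by $u$ from $x$. Stationarity gives $\int_X\sigma_u\,d\nu\le n\mu/\eta$, and likewise for $u'$. Hence for every Borel $D\subset X$,
$$\mu\pm\frac\eta n\int_D(\sigma_u-\sigma_{u'})\,d\nu\in O(K).$$
By extremality, $\sigma_u(x)=\sigma_{u'}(x)$ for a.e. $x\in X$.

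The path of $u$ therefore visits at least twice the state where the two words first differ, so it contains a simple directed cycle. On a set $X'\subset X$ of positive measure this cycle occupies fixed times. The integral of its counting measure over any Borel subset of $X'$ is a circulation bounded by a multiple of $\mu$. By extremality it is a multiple of $\mu$. So $\mu$ is the uniform measure on a simple cycle, and $\operatorname{Ent}(\mu)=0$. This contradiction proves the claim.

Thus at most $b_n$ words have positive probability from $\nu$-a.e. $x$. By the chain rule and stationarity, the conditional entropy of $(\Delta_0,\dots,\Delta_{n-1})$ given $X_0$ is $n\operatorname{Ent}(\mu)$. It is at most $\log b_n$. □

**Corollary 4.1.** Suppose that $\frac1n\log b_n\to0$, as is the case when the maps $T_a$ commute. Then every extreme point of $O(K)$ comes from a stable deterministic policy, and (P) has a solution that is a convex combination of at most $k+1$ such points.

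*Proof.* The first assertion follows from Theorem 4.3. Fix the $k$ costs at their values under some solution of (P). On this compact slice of $O(K)$, the reward attains its maximum at an extreme point. By Dubins' theorem [7], an extreme point of the intersection of a compact convex set with $k$ hyperplanes is a convex combination of at most $k+1$ extreme points of the set. □
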